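\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\Band}{\mathbb B_{\alpha p}}
\newcommand{\Toep}{\hat{\boldsymbol\Sigma}_n^{\mathrm{Toep}}}

\title{Sparse Toeplitz covariance estimation: a short proof by polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the error bound of Maly, Yang, Dirksen, Rauhut, and Caire for thresholded Toeplitz covariance estimation. The sum along a diagonal of $\X\X^\top$ is a difference of two squared seminorms, and convex concentration applies to both seminorms directly. This makes the Hanson--Wright inequality and the theory of sub-gamma variables unnecessary, and the proof quotes no concentration theorem. We also show that the original statement omits a sample size condition, which its proof uses and without which it is false. We work under a weaker condition, which is sharp up to a constant when the confidence parameter is at least two.
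\end{abstract}

\section{Introduction}

Suppose that $\X^1,\dots,\X^n$ are independent copies of a mean-zero random vector $\X\in\R^p$, and that we wish to approximate $\Sig=\E[\X\X^\top]$ in operator norm. The sample covariance matrix
\begin{align*}
\hat\Sig_n=\frac1n\sum_{k=1}^n\X^k(\X^k)^\top
\end{align*}
in general needs at least of order $p$ samples for this task. Structure helps. A Toeplitz matrix can be estimated by averaging along diagonals \cite{CRZ,KR}, and a sparse matrix by discarding small entries \cite{BL}. Thresholded autocovariances of stationary time series are studied in \cite{XW}.

Maly, Yang, Dirksen, Rauhut, and Caire \cite[Theorem 3.7]{MYDRC} exploit both structures for distributions with the convex concentration property. If the first column of $\Sig$ satisfies $\sum_r|\sigma_r|^q\le s$, they obtain an error of order
\begin{align*}
s\left(\frac{\log(p)}{np}\right)^{\frac{1-q}{2}}
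\end{align*}
plus a banding bias. This is the one theorem proved in their chapter, the others being quoted from earlier work, and it is the subject of this note.

The proof in \cite{MYDRC} has two parts. The probabilistic part follows Kabanava and Rauhut \cite{KR}. It starts from Adamczak's Hanson--Wright inequality \cite{Ada}, whose proof involves diagonalization, a convex Lipschitz extension, and a comparison of quantiles. It then passes from tails to moments, from moments to sub-gamma bounds, and back to tails. The deterministic part follows Bickel and Levina \cite{BL} and estimates five auxiliary sums.

We replace the first part by the polarization identity and a single Taylor estimate, and the second by a scalar inequality with two cases. These ingredients have precedents. The closest is the work of Vu and Wang \cite[Lemma 1.2 and Section 3.1]{VW}, who split a quadratic form of an isotropic vector into two positive parts and square the concentration inequality for their square roots. For general forms their method loses logarithmic factors, later removed in \cite{Ada}, and they remark that the loss disappears if the eigenvalues are comparable. Our observation is that squaring also loses nothing for the sum along one diagonal, where the two parts are explicit and neither spectral information nor isotropy is needed. The Taylor estimate is the usual one behind Bernstein's inequality, cf.\ \cite[Chapter 2]{BLM}. The scalar thresholding inequality is standard, and Cai and Zhou \cite{CZ} use a version of it for covariance matrices.

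\subsection{Outline and Notation}

Section \ref{sec:main} contains the theorem, its comparison with the statement in \cite{MYDRC}, and the complete proof. Section \ref{sec:size}, on which the proof does not depend, explains why a condition on the sample size is unavoidable.

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbf I$ for the identity matrix. Throughout, $q\in[0,1)$ and $0^0=0$. Results of \cite{MYDRC} are numbered as in the arXiv version of June 2021.

\section{Estimation of sparse Toeplitz covariance matrices}
\label{sec:main}

Let $\Sig$ be Toeplitz with first column $\boldsymbol\sigma$, so that $\Sigma_{i,j}=\sigma_{|i-j|+1}$. Averaging the diagonals of $\hat\Sig_n$ produces the symmetric Toeplitz matrix $\Toep$ with first column
\begin{align*}
\hat\sigma_r=\frac{1}{n(p+1-r)}\sum_{k=1}^n\sum_{i=1}^{p+1-r}X_i^kX_{i+r-1}^k,\qquad r\in[p].
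\end{align*}
The distributional assumption is the following.

\begin{definition}\label{def:ccp}
We say that $\X$ has the \emph{convex concentration property} with constant $K$ if, for every convex $1$-Lipschitz $\phi\colon\R^p\to\R$, the variable $\phi(\X)$ is integrable and
\begin{align*}
\Pr\big[|\phi(\X)-\E[\phi(\X)]|\ge t\big]\le2e^{-t^2/K^2}\qquad\text{for all }t>0.
\end{align*}
\end{definition}

This is the definition in \cite{Ada,KR}. The one printed in \cite{MYDRC} includes non-convex $\phi$ as well, so it is a stronger assumption and is covered here.

\paragraph{Estimation via thresholding.}
Let $\mathcal U^{\mathrm{Toep}}(q,s,M)$ consist of the Toeplitz covariance matrices with entries at most $M$ and $\sum_{r=1}^p|\sigma_r|^q\le s$. The banding operator $\Band$ sets to zero all entries with $|i-j|+1>\alpha p$. The thresholding operator $\mathbb T_\tau$ sets to zero all entries of modulus less than $\tau$. If $\alpha p<1$, then $\Band=0$ and the bound \eqref{eq:main} below holds trivially for every $\tau$. We therefore assume $\alpha p\ge1$. For a confidence parameter $c>1$, put
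\begin{align}\label{eq:delta}
m=p+1-\lfloor\alpha p\rfloor\qquad\text{and}\qquad\delta=\frac{c\log(2\alpha p)}{nm}.
\end{align}
Thus $m$ is the length of the shortest diagonal that survives banding.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0>0$ with the following property. Let $\X$ be mean-zero, have the convex concentration property with constant $K$, and have covariance matrix $\Sig\in\mathcal U^{\mathrm{Toep}}(q,s,M)$. Let $\alpha\in[1/p,1)$, $c>1$, and
\begin{align}\label{eq:tau}
\tau\ge C_0K^2\max\{\sqrt\delta,\delta\}.
\end{align}
Then, with probability at least $1-(2\alpha p)^{-(c-1)}$,
\begin{align}\label{eq:main}
\big\|\mathbb T_\tau(\Band(\Toep))-\Sig\big\|\le3s\tau^{1-q}+\|\Band(\Sig)-\Sig\|.
\end{align}
\end{theorem}

Let us recover the result of \cite{MYDRC}. The threshold chosen there is
\begin{align*}
\tau_*=\sqrt{\frac{2c}{1-\alpha}}\,\max\{CK^2,\sqrt CK\}\sqrt{\frac{\log(p)}{np}},
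\end{align*}
where $C$ is an absolute constant, and we may take any $C\ge2C_0$. For $\tau=\tau_*$, the right-hand side of \eqref{eq:main} is at most
\begin{align*}
3\sqrt2\,s\left(\max\{C^2K^4,CK^2\}\frac{c}{1-\alpha}\frac{\log(p)}{np}\right)^{\frac{1-q}2}+\|\Band(\Sig)-\Sig\|.
\end{align*}
This is the bound of \cite[Theorem 3.7]{MYDRC}, with the same probability. To check \eqref{eq:tau}, note that $p\ge2$, so $2\alpha p\le p^2$, and that $m\ge(1-\alpha)p$. Hence
\begin{align}\label{eq:taustar}
\tau_*^2\ge\max\{C^2K^4,CK^2\}\,\delta,
\end{align}
and \eqref{eq:tau} reduces to the sample size condition
\begin{align}\label{eq:size}
\tau_*\ge C_0K^2\delta.
\end{align}
By \eqref{eq:taustar}, this holds if $\delta\le1$. It also holds if $\tau_*\le2$, because then $\tau_*\ge\tau_*^2/2\ge C_0K^2\delta$.

No such condition is printed in \cite[Theorem 3.7]{MYDRC}. However, the proof given there applies \cite[Lemma 3.8]{MYDRC}, which requires $u<1$, with $u=\tau_*^2/2$. Theorem \ref{thm:main} thus covers the whole range $\tau_*<\sqrt2$ of that proof. Section \ref{sec:size} shows that the unrestricted statement is false.

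All the probability needed for Theorem \ref{thm:main} is in the next lemma.

\begin{lemma}\label{lem:lag}
There is an absolute constant $L>0$ such that, for $\X$ as in Theorem \ref{thm:main}, every $r\in[p]$, and every $u>0$,
\begin{align*}
\Pr\big[|\hat\sigma_r-\sigma_r|\ge LK^2\max\{\sqrt u,u\}\big]\le2e^{-n(p+1-r)u}.
\end{align*}
\end{lemma}

\begin{proof}
Replacing $\X$ by $\X/K$, we assume $K=1$. Every convex $1$-Lipschitz function of $\X$ then has variance at most $\int_0^\infty4te^{-t^2}\,\mathrm dt=2$. In particular, $\E[X_i^2]\le2$.

Set $\ell=p+1-r$, $\mathbf a=(X_1,\dots,X_\ell)$, $\mathbf b=(X_r,\dots,X_p)$, and $Y_\pm=\frac12\|\mathbf a\pm\mathbf b\|_2$. Then
\begin{align*}
Y_+^2-Y_-^2=\langle\mathbf a,\mathbf b\rangle
\qquad\text{and}\qquad
\E[Y_+^2+Y_-^2]=\tfrac12\E\big[\|\mathbf a\|_2^2+\|\mathbf b\|_2^2\big]\le2\ell,
\end{align*}
so the means $\mu_\pm=\E[Y_\pm]$ satisfy $\mu_++\mu_-\le2\sqrt\ell$. As functions of $\X$, both $Y_\pm$ are seminorms bounded by $\|\X\|_2$, hence convex and $1$-Lipschitz. For $Z_\pm=Y_\pm-\mu_\pm$ and $U=\max\{|Z_+|,|Z_-|\}$ this gives $\E[Z_\pm^2]\le2$ and $\Pr[U\ge t]\le4e^{-t^2}$. Expanding the squares, we write the centered variable $W=\langle\mathbf a,\mathbf b\rangle-\ell\sigma_r$ as
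\begin{align*}
W=2(\mu_+Z_+-\mu_-Z_-)+(Z_+^2-Z_-^2)-\E[Z_+^2-Z_-^2].
\end{align*}
Therefore
\begin{align}\label{eq:W}
|W|\le4\sqrt\ell\,U+U^2+2.
\end{align}

Let $|\lambda|\le\frac14$. From \eqref{eq:W} and $4|\lambda|\sqrt\ell\,U\le16\lambda^2\ell+U^2/4$ we get
\begin{align*}
W^2\le\ell(U+2)^4\qquad\text{and}\qquad|\lambda W|\le16\lambda^2\ell+\tfrac12U^2+\tfrac12.
\end{align*}
The tail bound for $U$ shows that $\E[(U+2)^4e^{U^2/2}]$ is at most the absolute constant $B=4\sum_{j\ge0}(j+3)^4e^{(j+1)^2/2-j^2}$. Since $e^x\le1+x+\frac12x^2e^{|x|}$ and $\E[W]=0$, it follows that
\begin{align*}
\E[e^{\lambda W}]\le1+B\lambda^2\ell\,e^{16\lambda^2\ell}\le e^{L\lambda^2\ell},\qquad L:=B+16.
\end{align*}

Finally, $n\ell(\hat\sigma_r-\sigma_r)$ is a sum of $n$ independent copies of $W$. Take $\varepsilon=L\max\{\sqrt u,u\}$ and $\lambda=\frac14\min\{\sqrt u,1\}$, so that $\lambda\varepsilon=Lu/4$ and $\lambda^2\le u/16$. For either sign, Markov's inequality yields
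\[
\Pr[\pm(\hat\sigma_r-\sigma_r)\ge\varepsilon]\le e^{n\ell(L\lambda^2-\lambda\varepsilon)}\le e^{-3Ln\ell u/16}\le e^{-n\ell u}.\qedhere
\]
\end{proof}

It remains to threshold one entry at a time.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $C_0=2L$. By Lemma \ref{lem:lag} with $u=\delta$ and a union bound, we have $|\hat\sigma_r-\sigma_r|\le\tau/2$ for all $r\le\alpha p$, outside an event of probability at most $2\alpha p\,e^{-nm\delta}=(2\alpha p)^{-(c-1)}$. Assume that these inequalities hold, and put $d_r=\mathbb T_\tau(\hat\sigma_r)-\sigma_r$ for $r\le\alpha p$.

If $|\hat\sigma_r|\ge\tau$, then $|d_r|\le\tau/2\le|\sigma_r|$. Otherwise $|d_r|=|\sigma_r|\le3\tau/2$. In both cases,
\begin{align*}
|d_r|\le\min\{|\sigma_r|,\tfrac32\tau\}\le\tfrac32|\sigma_r|^q\tau^{1-q}.
\end{align*}
A matrix with $d_r$ along one diagonal and zeros elsewhere has norm $|d_r|$. Summing over the diagonals gives
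\begin{align*}
\big\|\mathbb T_\tau(\Band(\Toep))-\Band(\Sig)\big\|\le2\sum_{r\le\alpha p}|d_r|\le3s\tau^{1-q},
\end{align*}
and \eqref{eq:main} follows by the triangle inequality.
\end{proof}

\section{Necessity of the sample size condition}
\label{sec:size}

White noise already shows that \eqref{eq:size} cannot be dropped. For a standard Gaussian vector $\mathbf g$ and any $1$-Lipschitz $\phi$, one has $\Pr[|\phi(\mathbf g)-\E[\phi(\mathbf g)]|\ge t]\le2e^{-t^2/2}$ \cite[Theorem 5.6]{BLM}. Hence $\X=K\mathbf g/\sqrt2$ satisfies Definition \ref{def:ccp} with constant $K$, even for non-convex $\phi$. Its covariance matrix $\Sig=\frac{K^2}2\mathbf I$ lies in $\mathcal U^{\mathrm{Toep}}(0,1,K^2/2)$, and $\Band(\Sig)=\Sig$.

\begin{proposition}\label{prop:lower}
Let $\X=K\mathbf g/\sqrt2$, $\alpha\in[1/p,1)$, and $c\ge2$, and define $\delta$ by \eqref{eq:delta}. If $\delta\ge45$ and $0<\tau\le K^2\delta/10$, then
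\begin{align*}
\Pr\Big[\big\|\mathbb T_\tau(\Band(\Toep))-\Sig\big\|\ge\tfrac1{20}K^2\delta\Big]>(2\alpha p)^{-(c-1)}.
\end{align*}
\end{proposition}

\begin{proof}
Let $r=\lfloor\alpha p\rfloor$ and $x=nm\delta/5\ge9$. We have $\hat\sigma_r=K^2S/(2nm)$, where $S=\sum_{k=1}^n\sum_{i=1}^mg_i^kg_{i+r-1}^k$. If $|S|\ge x$, then $|\hat\sigma_r|\ge K^2\delta/10\ge\tau$. This entry then survives thresholding, and the error is at least $K^2\delta/10-K^2/2\ge K^2\delta/20$.

For $r=1$ we have $S\ge(g_1^1)^2$. For $r\ge2$, the variable $g_1^1$ occurs in $S$ only in the term $g_1^1g_r^1$. Given $|g_1^1|$ and all other variables, at least one of its two equally likely signs therefore gives $|S|\ge|g_1^1g_r^1|$. In both cases, integrating the Gaussian density over $\sqrt x\le|t|\le\sqrt x+1$ yields
\begin{align*}
\Pr[|S|\ge x]\ge\tfrac12\Pr\big[|g_1^1|\ge\sqrt x\big]^2\ge\tfrac1\pi e^{-(\sqrt x+1)^2}\ge\tfrac1\pi e^{-16x/9}>e^{-5x/2}.
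\end{align*}
The last quantity equals $(2\alpha p)^{-c/2}$, which is at least $(2\alpha p)^{-(c-1)}$.
\end{proof}

Suppose now that $c\ge2$ and $\tau_*\le\eta K^2\delta$, where $0<\eta\le\min\{1/10,C/7\}$. Inequality \eqref{eq:taustar}, which is valid for every $C>0$, forces $\delta\ge C^2/\eta^2\ge49$. By Proposition \ref{prop:lower}, the error is at least $\tau_*/(20\eta)$ with probability greater than $(2\alpha p)^{-(c-1)}$. The unrestricted statement would bound it by an absolute multiple of $\tau_*$, which is impossible for small $\eta$.

Arbitrarily small $\eta$ do occur: if $c\to\infty$ with all other parameters fixed, then $\delta$ grows like $c$ and $\tau_*$ only like $\sqrt c$. Thus \cite[Theorem 3.7]{MYDRC} needs a sample size condition, and for $c\ge2$ condition \eqref{eq:size} is necessary and sufficient up to the value of its constant. When it fails, Theorem \ref{thm:main} still applies with the larger threshold $C_0K^2\delta$.

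\end{document}
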